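# Halpern–Tseng splitting with non-summable step size increments in 2-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Tseng's splitting method for a solvable inclusion $0\in(A+B)z$ in a 2-uniformly convex and uniformly smooth Banach space, with $A$ monotone and Lipschitz continuous and $B$ maximal monotone. The adaptive step size may increase by $\theta_n$ at iteration $n$. The theorems of Yang, Cholamjiak and Sunthrayuth require $\sum\theta_n<\infty$. For the Halpern variant with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$, we prove strong convergence under a weaker condition, which covers $\theta_n=o(\alpha_n)$, provided the step sizes are bounded. Any finite ceiling on the steps ensures this. Without a ceiling, the condition $\sum_{k\le n}\theta_k=o(\sum_{k\le n}\alpha_k)$ gives strong convergence in weighted density. For bounded increments both results are sharp over this class of spaces: the second condition is necessary, and so is $\theta_n=o(\alpha_n)$ whenever $\theta_n/\alpha_n$ has a limit. Without the Halpern step, every non-summable sequence of increments leads to divergence for some problem in a renorming of $\ell_2$ with weakly sequentially continuous duality mapping.

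**Keywords:** maximal monotone operator; Banach space; strong convergence; Tseng's method; adaptive step size

**Mathematics Subject Classification:** 47H05, 47J25, 46B20

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. Given a monotone, $L$-Lipschitz continuous mapping $A:E\to E^*$ and a maximal monotone operator $B:E\to2^{E^*}$, we consider the *monotone inclusion problem*

$$\text{find } z\in E\text{ such that }0\in(A+B)z.\tag{1.1}$$

Variational inequalities and composite convex minimization problems both have this form.

In Hilbert spaces, the forward-backward method [9] solves (1.1) when $A$ is cocoercive. Tseng [20] removed cocoercivity by adding a second forward step. Shehu [16] carried Tseng's method over to 2-uniformly convex and uniformly smooth spaces, where it reads

$$y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\qquad x_{n+1}=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big).\tag{1.2}$$

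Here $J$ is the duality mapping. His step sizes are obtained either from $L$ or from a linesearch. For versions in reflexive spaces, see [18].

In 2021, Yang, Cholamjiak and Sunthrayuth [22] avoided both requirements by using the rule

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n\Big\},\qquad\sum_{n=1}^\infty\theta_n<\infty,\tag{1.3}$$

which Liu and Yang [10] had employed in Hilbert spaces. They proved weak convergence of (1.2) when $J$ is weakly sequentially continuous [22, Theorem 3.4]. They also proved strong convergence when a Halpern step [8] with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$ is added [22, Theorem 3.5].

Summability makes $\{\lambda_n\}$ convergent, so that all but finitely many steps (1.2) are descent steps. It also limits adaptivity: a small $\lambda_m$ can never recover by more than $\sum_{n\ge m}\theta_n$. Summable growth is still assumed in recent work such as [4]. Step sizes with more freedom to grow have been developed for the golden ratio algorithm [12], a forward-reflected-backward method [13] and an extragradient method [17]. These three works concern other iterations, in Euclidean spaces, with $B$ a subdifferential.

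In this paper we ask how far summability can be relaxed in the Banach spaces of [22]. Under the remaining hypotheses of [22], we prove the following.

1. If the step sizes are bounded, the Halpern variant converges strongly whenever $\sum_{k=m}^n(\theta_k-\varepsilon\alpha_k)$ is bounded above, uniformly in $m\le n$, for each $\varepsilon>0$. This contains [22, Theorem 3.5] and covers $\theta_n=o(\alpha_n)$. Boundedness can be enforced by any finite ceiling, unrelated to $L$.
2. With or without a ceiling, it converges strongly in weighted density if $\sum_{k\le n}\theta_k=o(\sum_{k\le n}\alpha_k)$.
3. For bounded increments, the condition in item 2 is necessary for convergence in density on all problems in these spaces. In particular, $o(\alpha_n)$ in item 1 cannot be replaced by $\varepsilon\alpha_n$ for any fixed $\varepsilon>0$.
4. In [22, Theorem 3.4], summability cannot be weakened at all.

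For instance, take a finite ceiling, $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $\theta_n=n^{-b}$ with $b\ge0$. Strong convergence on all problems holds exactly when $b>a$, whereas [22] requires $b>1$. The counterexamples behind items 3 and 4 use specially constructed norms, and we make no necessity claim for Hilbert spaces or $L_p$.

Section 2 collects the tools we need. Section 3 proves the convergence theorem and its sharpness. Section 4 treats variational inequalities and convex minimization, and Section 5 gives examples of admissible parameters.

## 2. Preliminaries

Let $E$ be reflexive, strictly convex and smooth. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a homogeneous bijection, and $J^{-1}$ is the duality mapping of $E^*$. If $E$ is uniformly convex and uniformly smooth, then $J$ and $J^{-1}$ are uniformly continuous on bounded sets [5]. Put

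$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

and let $\phi_*$ be the corresponding functional on $E^*$. Direct expansion gives $\phi(x,y)=\phi_*(Jy,Jx)$ and

$$\phi(x,y)=\phi(x,z)-\phi(y,z)+2\langle y-x,Jy-Jz\rangle.\tag{2.1}$$

**Lemma 2.1.** [21] *The space $E$ is 2-uniformly convex if and only if there is $c>0$ with*

$$c\|x-y\|^2\le\phi(x,y),\quad\forall x,y\in E.\tag{2.2}$$

*It is 2-uniformly smooth if and only if the reverse inequality holds with some constant. If $E$ is 2-uniformly convex, then $E^*$ is 2-uniformly smooth, so there is $\kappa>0$ with*

$$\|\xi-\eta\|^2\le\|\xi\|^2-2\langle J^{-1}\xi,\eta\rangle+\kappa\|\eta\|^2,\quad\forall\xi,\eta\in E^*.\tag{2.3}$$

**Lemma 2.2.** [1] (i) *If $C\subset E$ is nonempty, closed and convex, then $\phi(\cdot,u)$ has a unique minimizer $\Pi_Cu$ on $C$, and $\langle y-\Pi_Cu,Ju-J\Pi_Cu\rangle\le0$ for all $y\in C$.*

(ii) *If $Jx=\alpha Ju+(1-\alpha)Jz$ with $\alpha\in[0,1]$, then*

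$$\phi(p,x)\le(1-\alpha)\phi(p,z)+2\alpha\langle x-p,Ju-Jp\rangle,\quad\forall p\in E.$$

For (ii), note that $\xi\mapsto\phi(p,J^{-1}\xi)$ is convex with gradient $2(J^{-1}\xi-p)$, and compare its values at $Jx$ and at $\alpha Jp+(1-\alpha)Jz$.

**Lemma 2.3.** [3, 15] (i) *A monotone operator $B$ is maximal if and only if $R(J+\lambda B)=E^*$ for all $\lambda>0$. In that case $J^B_\lambda=(J+\lambda B)^{-1}J$ is single-valued and $B^{-1}0$ is closed and convex. Moreover, $y_n\rightharpoonup y$, $w_n\to0$ and $w_n\in By_n$ imply $0\in By$.*

(ii) *If $B$ is maximal monotone and $A:E\to E^*$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone.*

From (2.1) and monotonicity,

$$\phi(z,J^B_\lambda x)\le\phi(z,x),\quad\forall z\in B^{-1}0,\ x\in E.\tag{2.4}$$

The next notion is a weighted form of statistical convergence [7].

**Definition 2.4.** Let $\alpha_n>0$ and $\sum\alpha_n=\infty$. We say that $x_n\to x$ *in $\alpha$-density* if, for every $r>0$,

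$$\sum_{k\le n,\ \|x_k-x\|\ge r}\alpha_k=o\Big(\sum_{k\le n}\alpha_k\Big)\quad\text{as }n\to\infty.$$

## 3. Main results

We work under the standing hypotheses of [22].

**Assumption 3.1.**

- (A1) $E$ is a real 2-uniformly convex and uniformly smooth Banach space, and $c,\kappa$ satisfy (2.2) and (2.3).
- (A2) $A:E\to E^*$ is monotone and $L$-Lipschitz continuous, and $B:E\to2^{E^*}$ is maximal monotone.
- (A3) $Z:=(A+B)^{-1}0\ne\emptyset$.

---

**Algorithm 1: Tseng type splitting algorithm**

**Step 0.** Choose $\mu\in(0,\sqrt{c/\kappa})$, $\lambda_1>0$, a ceiling $\bar\lambda\in[\lambda_1,\infty]$, numbers $\theta_n\ge0$ and $x_1\in E$. Set $n=1$.

**Step 1.** Compute

$$y_n=J^B_{\lambda_n}J^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big).$$

**Step 2.** Put $x_{n+1}=z_n$.

**Step 3.** Put

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n,\ \bar\lambda\Big\},\tag{3.1}$$

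omitting the first entry if $Ax_n=Ay_n$. Increase $n$ by one and return to Step 1.

---

**Algorithm 2: Halpern–Tseng type splitting algorithm**

Choose also $u\in E$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Proceed as in Algorithm 1, with Step 2 replaced by

$$x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz_n\big).$$

---

For $\bar\lambda=\infty$ these are the iterations of [22], with no summability imposed. We omit the stopping test $x_n=y_n$, so all sequences are infinite. Throughout, we write

$$\Theta_n=\sum_{k=1}^n\theta_k,\qquad S_n=\sum_{k=1}^n\alpha_k.$$

### 3.1. Strong convergence

Induction in (3.1) and the definition of $y_n$ give

$$\lambda_n\ge\min\{\lambda_1,\mu/L\},\qquad w_n:=\frac{Jx_n-Jz_n}{\lambda_n}\in(A+B)y_n.\tag{3.2}$$

Without summability, infinitely many steps may move away from $Z$. The first lemma bounds each such move by the decrease of the step size that follows it.

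**Lemma 3.2.** *Let Assumption 3.1 hold. There are constants $\gamma,M>0$, depending only on $c,\kappa,\mu,L$, such that both algorithms satisfy*

$$\phi(z,z_n)+\gamma D_n\le e^{\beta_n}\phi(z,x_n),\quad\forall z\in Z,\ n\ge1,\tag{3.3}$$

*where $D_n=\|x_n-y_n\|^2+\|Jz_n-Jy_n\|^2$ and $\beta_n=M(\lambda_n+\theta_n-\lambda_{n+1})\ge0$. Moreover,*

$$\sum_{k=m}^n\beta_k\le M\lambda_m+M\sum_{k=m}^n\theta_k.\tag{3.4}$$

*Proof.* Inequality (3.4) follows by telescoping. Put $d_n=\|x_n-y_n\|$. As in [22, Lemma 3.3], we use (2.3), then (2.1), and then (2.2) together with $\langle y_n-z,w_n\rangle\ge0$:

$$\begin{aligned}\phi(z,z_n)&\le\phi(z,y_n)-2\langle y_n-z,Jy_n-Jz_n\rangle+\kappa\|Jz_n-Jy_n\|^2\\&=\phi(z,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-z,w_n\rangle+\kappa\|Jz_n-Jy_n\|^2\\&\le\phi(z,x_n)-cd_n^2+\kappa\lambda_n^2\|Ax_n-Ay_n\|^2.\end{aligned}\tag{3.5}$$

Since $-Az\in Bz$, the monotonicity of $B$ gives $\langle y_n-z,Jx_n-Jy_n-\lambda_n(Ax_n-Az)\rangle\ge0$. Hence, by (2.1),

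$$\begin{aligned}\phi(z,y_n)+\phi(y_n,x_n)&\le\phi(z,x_n)+2\lambda_nL\|y_n-z\|\|x_n-z\|\\&\le\phi(z,x_n)+c\|y_n-z\|^2+c^{-1}\lambda_n^2L^2\|x_n-z\|^2.\end{aligned}$$

With (2.2), this yields

$$cd_n^2\le(1+c^{-2}\lambda_n^2L^2)\,\phi(z,x_n).\tag{3.6}$$

Fix $\sigma\in(\mu,\sqrt{c/\kappa})$ and put $\gamma=(c-\kappa\sigma^2)/(1+\sigma^2)\in(0,c)$. Choose $C_1>0$ such that

$$1+c^{-1}(\kappa+\gamma)t^2(1+c^{-2}t^2)\le e^{C_1t},\quad\forall t\ge0,$$

and let $M=C_1L/(1-\mu/\sigma)$.

**Case 1.** Suppose $\lambda_n\|Ax_n-Ay_n\|\le\sigma d_n$. Then $D_n\le(1+\sigma^2)d_n^2$, and (3.5) gives $\phi(z,z_n)+\gamma D_n\le\phi(z,x_n)$.

**Case 2.** Suppose $\lambda_n\|Ax_n-Ay_n\|>\sigma d_n$. Then (3.1) gives $\lambda_{n+1}\le(\mu/\sigma)\lambda_n$, so $\beta_n\ge C_1L\lambda_n$. By (3.5) and (3.6),

$$\phi(z,z_n)+\gamma D_n\le\phi(z,x_n)+(\kappa+\gamma)\lambda_n^2L^2d_n^2\le e^{C_1L\lambda_n}\phi(z,x_n).$$

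Thus (3.3) holds in both cases. □

From now on, $x^*=\Pi_Zu$ and $\Gamma_n=\phi(x^*,x_n)$. The next proof examines the indices at which descent fails, an idea that goes back to Maingé [11]. It does not require $\{x_n\}$ or $\{\lambda_n\}$ to be bounded.

**Lemma 3.3.** *Let Assumption 3.1 hold and let $\{x_n\}$ be generated by Algorithm 2. For every $\epsilon>0$ there is $n_0$ such that*

$$\Gamma_{n+1}\le\max\{\epsilon,\ e^{\beta_n-\alpha_n/2}\,\Gamma_n\},\quad\forall n\ge n_0.\tag{3.7}$$

*Proof.* Put $t_n=\langle x_{n+1}-x^*,Ju-Jx^*\rangle$. Lemmas 2.2(ii) and 3.2 give

$$\Gamma_{n+1}\le(1-\alpha_n)(e^{\beta_n}\Gamma_n-\gamma D_n)+2\alpha_nt_n.$$

Suppose that the inequality in (3.7) fails for all $n$ in an infinite set $I$. Since $(1-\alpha)e^{\alpha/2}\le1-\alpha/2$ on $[0,1]$, we have $(1-\alpha_n)e^{\beta_n}\Gamma_n\le(1-\alpha_n/2)\Gamma_{n+1}$ for $n\in I$. Therefore

$$\frac12\Gamma_{n+1}+\gamma\frac{1-\alpha_n}{\alpha_n}D_n\le2t_n\le2\|Ju-Jx^*\|\sqrt{\Gamma_{n+1}/c},\quad\forall n\in I.$$

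It follows that, along $I$, the points $x_{n+1}$ are bounded, $D_n\to0$ and $t_n\ge\epsilon/4$.

All limits below are taken along $I$. The vectors $Jz_n=(Jx_{n+1}-\alpha_nJu)/(1-\alpha_n)$ are bounded, and $Jx_{n+1}-Jz_n\to0$. As $D_n\to0$, the points $y_n$ and $x_n$ are bounded too. The uniform continuity of $J^{-1}$ and $J$ on bounded sets gives $x_{n+1}-y_n\to0$ and $Jx_n-Jy_n\to0$. Hence $w_n\to0$ by (3.2).

Pass to a subsequence with $y_n\rightharpoonup\hat x$. Lemma 2.3 shows that $\hat x\in Z$. Then $t_n\to\langle\hat x-x^*,Ju-Jx^*\rangle\le0$ by Lemma 2.2(i), which contradicts $t_n\ge\epsilon/4$. □

**Theorem 3.4.** *Let Assumption 3.1 hold, let $\{x_n\}$ be generated by Algorithm 2, and let $x^*=\Pi_Zu$.*

(i) *Suppose that $\{\lambda_n\}$ is bounded, as it is when $\bar\lambda<\infty$, and that*

$$\sup_{m\le n}\ \sum_{k=m}^n(\theta_k-\varepsilon\alpha_k)<\infty\quad\text{for every }\varepsilon>0.\tag{3.8}$$

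*Then $x_n\to x^*$ strongly. If moreover $\sum\theta_n=\infty$ and $A$ is $L_*$-Lipschitz continuous near $x^*$, where $L_*>0$, then $\lambda_n\ge\min\{\bar\lambda,\mu/L_*\}$ for all large $n$.*

(ii) *For any $\bar\lambda\le\infty$, if $\Theta_n/S_n\to0$, then $x_n\to x^*$ in $\alpha$-density.*

*Proof.* (i) By (3.4) and (3.8) with $\varepsilon=1/(4M)$, there is $H\ge0$ such that

$$\sum_{k=m}^n\Big(\beta_k-\frac{\alpha_k}2\Big)\le H-\frac14\sum_{k=m}^n\alpha_k,\quad\forall m\le n.$$

Fix $\epsilon>0$. Iterating (3.7), we obtain

$$\Gamma_{n+1}\le e^H\max\Big\{\epsilon,\ \Gamma_{n_0}\exp\Big(-\frac14\sum_{k=n_0}^n\alpha_k\Big)\Big\},\quad\forall n\ge n_0.$$

Thus $\limsup\Gamma_n\le e^H\epsilon$. Since $H$ does not depend on $\epsilon$, we get $\Gamma_n\to0$, and $x_n\to x^*$ by (2.2).

By (3.6), also $y_n\to x^*$. With $\ell=\min\{\bar\lambda,\mu/L_*\}$, rule (3.1) therefore gives $\lambda_{n+1}\ge\min\{\lambda_n+\theta_n,\ell\}$ for large $n$. If $\sum\theta_n=\infty$, the step size reaches $\ell$ and never falls below it again.

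(ii) Given $r>0$, apply Lemma 3.3 with $\epsilon=cr^2/2$, and put $U_n=\log\max\{1,\Gamma_n/\epsilon\}$. For $n\ge n_0$,

$$U_{n+1}\le\max\{0,\ U_n+\beta_n-\alpha_n/2\}\le U_n+\beta_n.$$

If $\|x_n-x^*\|\ge r$, then $U_n\ge\log2>\alpha_n/2$, and so $U_{n+1}\le U_n+\beta_n-\alpha_n/2$. Summing and using (3.4), we find

$$\frac12\sum_{n_0\le k\le n,\ \|x_k-x^*\|\ge r}\alpha_k\le U_{n_0}+M\lambda_{n_0}+M\Theta_n=o(S_n).\qquad\square$$

**Remark 3.5.** If $\sum\theta_n<\infty$, then $\{\lambda_n\}$ is bounded even for $\bar\lambda=\infty$, and (3.8) holds. So Theorem 3.4(i) contains [22, Theorem 3.5]. Condition (3.8) also holds if $\theta_n=o(\alpha_n)$, because only finitely many of its summands are then positive.

### 3.2. Sharpness

For $\kappa>1$, let $\mathcal W_\kappa$ be the class of finite-dimensional normed spaces $W$ such that:

- there is a Euclidean norm $|\cdot|$ on $W$ with $\kappa^{-1}|x|^2\le\|x\|^2\le\kappa|x|^2$;
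- both $W$ and $W^*$ are smooth, and in each of them

$$\kappa^{-1}\|x-y\|^2\le\phi(x,y)\le\kappa\|x-y\|^2.\tag{3.9}$$

We shall prescribe a trajectory first and then fit a norm to it. The tool is a homogeneous version of the smooth convex interpolation theorems of [2, 19], and the conjugation argument follows [19]. Euclidean spaces are paired with themselves through the inner product $(\cdot,\cdot)$.

**Lemma 3.6.** *For every $\kappa>1$ there is $\eta>0$ with the following property. Let $e_k,\zeta_k$ be finitely many vectors in a finite-dimensional Euclidean space $V$, with $|e_k|=1$ and*

$$|\zeta_k-\epsilon\zeta_l|\le\eta|e_k-\epsilon e_l|,\qquad|(\zeta_k,e_l)|\le\eta|e_k-\epsilon e_l|^2\tag{3.10}$$

*for all $k,l$ and $\epsilon=\pm1$. Then $V$ has a norm for which it belongs to $\mathcal W_\kappa$ and $J(e_k+\zeta_k)=e_k$, $\|e_k+\zeta_k\|=1$ for all $k$.*

*Proof.* Choose $\eta$ so that $\nu=10\eta$ satisfies $\nu<1$ and $(1+\nu)/(1-\nu)\le\kappa$. For $k=l$, condition (3.10) says that $(\zeta_k,e_k)=0$ and $|\zeta_k|\le\eta$.

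Let $G$ be the set of all pairs $[te_k,t\zeta_k]$ with $t\in\mathbb R$. For unit vectors $e,e'$ and $t,t'\ge0$, we have $|te-t'e'|^2=(t-t')^2+tt'|e-e'|^2$. Together with (3.10), this shows that any $[\xi,\zeta],[\xi',\zeta']\in G$ satisfy

$$|\zeta-\zeta'|\le2\eta|\xi-\xi'|,\qquad|(\zeta',\xi)|\le\eta|\xi-\xi'|^2.$$

Define

$$F(y)=\sup_{[\xi,\zeta]\in G}\Big\{(\xi,y)-\frac\nu2|\xi|^2+\frac1{4\nu}|y-\zeta-\nu\xi|^2\Big\}.$$

The function $F-|\cdot|^2/(4\nu)$ is a supremum of affine functions, and $F(ty)=t^2F(y)$ for $t\neq0$. Let $[\xi',\zeta']\in G$ and $y'=\zeta'+\nu\xi'$. At $y=y'$ the expression in braces is at most

$$\frac\nu2|\xi'|^2+\Big(\eta-\frac\nu2+\frac{(\nu+2\eta)^2}{4\nu}\Big)|\xi-\xi'|^2\le\frac\nu2|\xi'|^2,$$

with equality for $[\xi,\zeta]=[\xi',\zeta']$. Hence $F(y')=\frac\nu2|\xi'|^2$ and $\xi'\in\partial F(y')$.

So $F$ is proper, lower semicontinuous and $(2\nu)^{-1}$-strongly convex. Its conjugate $F^*$ is convex, even and 2-homogeneous, has a $2\nu$-Lipschitz gradient, and satisfies $\nabla F^*(\xi')=y'$. The function

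$$Q=\tfrac{1-\nu}2|\cdot|^2+F^*$$

is therefore $(1-\nu)$-strongly convex with $(1+\nu)$-Lipschitz gradient, and $\nabla Q(e_k)=e_k+\zeta_k$.

Take $\sqrt{2Q}$ as the norm of $W^*$, so that $W=V$ carries the norm $\sqrt{2Q^*}$. Then $J^{-1}=\nabla Q$ and $\|e_k+\zeta_k\|^2=(e_k+\zeta_k,e_k)=1$. In $W^*$, both $\phi_*(x,y)$ and $\|x-y\|^2$ lie between $(1-\nu)|x-y|^2$ and $(1+\nu)|x-y|^2$. By conjugation, the same holds in $W$ with the constants $(1+\nu)^{-1}$ and $(1-\nu)^{-1}$. Thus $W\in\mathcal W_\kappa$. □

The next lemma is the core of the construction. A resolvent trajectory can remain in a hyperplane for any prescribed time and then leave it by an amount that does not depend on that time. The trajectory passes its energy from slow rotations to fast ones, much as in the energy cascades known for Hamiltonian equations [6].

**Lemma 3.7.** *For every $\kappa>1$ there is $c_0>0$ with the following property. For any $N\ge1$ and $0<\tau_1\le\dots\le\tau_N$, there are $W\in\mathcal W_\kappa$, a linear map $\Omega:W\to W^*$ and unit vectors $q,f\in W$ such that*

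$$\langle x,\Omega x\rangle=0\quad\forall x\in W,\qquad\Omega f=0,\qquad\langle f,Jq\rangle=0,$$

*and the points $p_0=q$, $p_n=J^\Omega_{\tau_n}p_{n-1}$ satisfy*

$$\langle p_n,Jf\rangle=0\quad(0\le n<N),\qquad\langle p_N,Jf\rangle\ge c_0.$$

*Proof.* Let $\delta\in(0,1/10)$, to be chosen in terms of $\kappa$ alone. All constants in $O(\cdot)$ are absolute. By rescaling $\Omega$, we may assume $\tau_N=\delta$. Put $\tau_0=\tau_1$.

**Step 1: the trajectory.** Regard $\mathcal H=L_2(\mathbb R;\mathbb C)$ as a real Hilbert space, with $(x,y)=\operatorname{Re}\int x\bar y$ and norm $|\cdot|$. Let $a_s(r)=\pi^{-1/4}e^{-(r-s)^2/2}$, and let $P$ be multiplication by $e^{-\delta^2r-\delta^4/4}$. We apply $P$ and $P^{-1}$ only to finite linear combinations of the $a_s$. Completing squares gives

$$(a_s,a_t)=e^{-(s-t)^2/4},\quad Pa_s=e^{-\delta^2s+\delta^4/4}a_{s-\delta^2},\quad(Pa_s,a_t)=e^{-\delta^2(s+t)/2-(s-t)^2/4}.\tag{3.11}$$

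Starting from $s_N=0$ and $b_N=1$, define for $n=N,\dots,0$

$$\Delta_n=\delta\tau_ne^{\delta^2s_n},\quad s_{n-1}=s_n-\Delta_n,\quad h_n=\frac{\tau_n}{(Pa_{s_{n-1}},a_{s_n})},\quad b_{n-1}=(1+\mathrm ih_n)b_n.$$

Then

$$0<\Delta_0\le\dots\le\Delta_N=\delta^2,\qquad h_n=\frac{\Delta_n}\delta\,e^{-\delta^2\Delta_n/2+\Delta_n^2/4}\le\frac{\Delta_n}{\delta}\le\delta e^{\delta^2s_n}.\tag{3.12}$$

Consequently $\sum h_n^2\le\sum\Delta_ne^{\delta^2s_n}\le2\int_{-\infty}^0e^{\delta^2s}ds=2\delta^{-2}$, and so

$$|b_0|\le e^{1/\delta^2}.\tag{3.13}$$

Put $\xi_n=b_na_{s_n}$ and, for $0\le n\le N$,

$$v_n=-\frac{\mathrm i}{\tau_n}P(\xi_{n-1}-\xi_n)=\frac{b_n}{\tau_n}\Big(h_nPa_{s_{n-1}}+\mathrm iP(a_{s_n}-a_{s_{n-1}})\Big).\tag{3.14}$$

By (3.11), $v_n=b_n(a_{s_n}+\chi(s_n,\Delta_n))$, where, with $a'_s=\partial_sa_s$,

$$\chi(s,\Delta)=e^{(\delta^2+\Delta)^2/4}a_{s-\delta^2-\Delta}-a_s+\mathrm i\delta e^{\delta^4/4}\int_0^1e^{\delta^2t\Delta}\big(a'_{s-\delta^2-t\Delta}-\delta^2a_{s-\delta^2-t\Delta}\big)dt.$$

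The norms of the derivatives of $s\mapsto a_s$ do not depend on $s$. Hence, for $0\le\Delta\le\delta^2$,

$$|\chi|+|\partial_s\chi|=O(\delta),\qquad|\partial_\Delta\chi|=O(1).\tag{3.15}$$

Let $\omega_n=b_n/|b_n|$, $e_n=\omega_na_{s_n}$ and $\zeta_n=\omega_n\chi(s_n,\Delta_n)$. Then $|e_n|=1$, $|\zeta_n|=O(\delta)$, and $(\zeta_n,e_n)=0$ by (3.11).

**Step 2: distances along the trajectory.** Fix $m\ne n$ in $\{0,\dots,N\}$ and put $s=s_m-s_n$. We have $\omega_m=e^{-\mathrm i\psi}\omega_n$, where $\psi$ has the sign of $s$ and

$$|s|=\sum\Delta_k,\qquad|\psi|=\sum\arctan h_k,$$

both sums being over $\min\{m,n\}<k\le\max\{m,n\}$. By (3.12), $\arctan h_k$ lies between $\Delta_k/(2\delta)$ and $\Delta_k/\delta$, and it equals $\Delta_k/\delta+O(\Delta_k^2/\delta^2)$. Therefore

$$\frac{|s|}{2\delta}\le|\psi|\le\frac{|s|}\delta,\qquad s=\delta\psi+O(\delta\psi^2).\tag{3.16}$$

Let $\rho=\min_\pm|e_n\pm e_m|$. Since $\rho^2=2(1-e^{-s^2/4}|\cos\psi|)$,

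$$|\sin\psi|\le\rho,\qquad\min\{|s|,1\}=O(\rho).\tag{3.17}$$

If $|s|\le\delta$, then $|\psi|\le1$, so $\psi=O(\rho)$ and $s=O(\delta\rho)$. If $|s|>\delta$, then $\delta=O(\rho)$. As $\{\Delta_k\}$ is nondecreasing, we obtain in both cases

$$\max\{\Delta_m,\Delta_n\}\le\min\{|s|,\delta^2\}=O(\delta\rho).\tag{3.18}$$

**Step 3: the interpolation conditions.** We claim that, for $\epsilon=\pm1$,

$$|\zeta_n-\epsilon\zeta_m|=O(\delta)\,|e_n-\epsilon e_m|,\qquad(\zeta_n,e_m)=O(\delta\rho^2).\tag{3.19}$$

For $|s|\ge1$ this follows from (3.17) and $|\zeta_k|=O(\delta)$. So let $|s|<1$, in which case $s=O(\rho)$.

If $\epsilon\cos\psi<0$, then $|e_n-\epsilon e_m|\ge\sqrt2$ and the first estimate is clear. Otherwise $|\omega_n-\epsilon\omega_m|\le\rho$, and (3.15) and (3.18) give

$$|\zeta_n-\epsilon\zeta_m|=O(\delta\rho+\delta|s|+|\Delta_n-\Delta_m|)=O(\delta\rho).$$

For the second estimate, (3.11) and (3.14) yield $(\zeta_n,e_m)=X\cos\psi-\delta Y\sin\psi$, where

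$$X=e^{-s^2/4}\big(e^{-s(\delta^2+\Delta_n)/2}-1\big)=-\frac{\delta^2s}2+O(\Delta_n|s|+\delta^2s^2),$$

$$Y=e^{-\delta^2s/2-s^2/4}\ \frac{1-e^{\Delta_n(\delta^2-s)/2-\Delta_n^2/4}}{\Delta_n}=-\frac{\delta^2}2+O(|s|).$$

The last equality uses $\Delta_n\le|s|$. By (3.17) and (3.18),

$$(\zeta_n,e_m)=\frac{\delta^2}2(\delta\sin\psi-s\cos\psi)+O(\delta\rho^2).$$

If $|s|>\delta$, the first term has absolute value at most $\delta^2|s|\le\delta s^2=O(\delta\rho^2)$. If $|s|\le\delta$, then (3.16) gives $\delta\sin\psi-s\cos\psi=O(\delta\psi^2)=O(\delta\rho^2)$. This proves (3.19).

**Step 4: the norm and the operator.** Let $V_0$ be the real span of the $e_n$ and $\zeta_n$, $0\le n\le N$. Let $V=V_0\oplus\mathbb Rf$, where $f$ is a new unit vector orthogonal to $V_0$.

Replace $\zeta_N$ by $\zeta_N+\delta^2f$. The estimates (3.19) persist, because (3.18) gives $\delta^2=\Delta_N=O(\delta\rho)$ for every pair of distinct indices containing $N$. Add the pair $e_{N+1}=f$, $\zeta_{N+1}=0$, and note that $|f\pm e_n|=\sqrt2$ for $n\le N$. The enlarged family satisfies (3.10) with a constant $O(\delta)$.

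Fix $\delta$ so small that Lemma 3.6 applies, and let $W$ be the resulting space. Then

$$Jf=f,\qquad Jv_n=\xi_n\quad(0\le n<N),\qquad J(v_N+\delta^2f)=\xi_N.$$

For $x\in V_0$ and $t\in\mathbb R$, let $\Omega(x+tf)$ be the orthogonal projection of $\mathrm iP^{-1}x$ onto $V_0$. Then $\Omega f=0$ and $\langle y,\Omega y\rangle=0$ for all $y\in W$. By (3.14), $\tau_n\Omega v_n=\xi_{n-1}-\xi_n$ for $1\le n\le N$. Hence the points

$$p_n=\frac{v_n}{|b_0|}\quad(0\le n<N),\qquad p_N=\frac{v_N+\delta^2f}{|b_0|}$$

satisfy $Jp_{n-1}=Jp_n+\tau_n\Omega p_n$. The vectors $f$ and $q=p_0=e_0+\zeta_0$ have norm one, and $\langle f,Jq\rangle=(f,e_0)=0$. Finally, $\langle p_n,Jf\rangle=0$ for $n<N$, while (3.13) gives

$$\langle p_N,Jf\rangle\ge\delta^2e^{-1/\delta^2}=:c_0.\qquad\square$$

**Theorem 3.8.** *Let $\mu\in(0,1)$, $\lambda_1>0$, $\bar\lambda\in[\lambda_1,\infty]$, and let $\theta_n\ge0$ with $\sum\theta_n=\infty$. There are $E,A,B$ satisfying Assumption 3.1 with $\mu<\sqrt{c/\kappa}$, and a point $x_1\in E$, such that:*

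(i) *$E$ is isomorphic to $\ell_2$ and 2-uniformly smooth, and $J$ is weakly sequentially continuous;*

(ii) *$A$ is positively homogeneous, $B$ is linear, and $0\in Z$;*

(iii) *the iterates of Algorithm 1 satisfy $\|x_n\|\to\infty$.*

*If $\{\theta_n\}$ is bounded and $K>0$ is given, we can also arrange that $\|x_n\|\ge e^{K\Theta_n}$ for all $n$.*

*Proof.* Fix $1<\kappa<\min\{4/3,1/\mu\}$, take $c_0$ from Lemma 3.7, and let $R\ge2$.

We divide the indices into cycles $[m_j,n_j]$. Put $m_1=1$, let $n_j>m_j$ be the least index with $\sum_{k=m_j}^{n_j-1}\theta_k\ge\lambda_1$, and put $m_{j+1}=n_j+1$. Once $\lambda_{m_j}$ is known, apply Lemma 3.7 to the $N_j=n_j-m_j+1$ numbers

$$\min\Big\{\bar\lambda,\ \lambda_{m_j}+\sum_{k=m_j}^{n-1}\theta_k\Big\},\qquad m_j\le n\le n_j.\tag{3.20}$$

They are nondecreasing, and the last one is at least $\lambda_1$. Denote the resulting objects by $W_j,\Omega_j,q_j,f_j$ and $p_{j,0},\dots,p_{j,N_j}$. We shall see that $\lambda_{m_{j+1}}$ depends only on the objects with index at most $j$, so this recursive choice is legitimate.

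**The space.** Let $E$ be the $\ell_2$-sum of the spaces $W_j$, and write $x^j$ for the components of $x$. The mapping $J$ acts componentwise and $\phi$ is the sum of the componentwise functionals. So (3.9) holds in $E$ and in $E^*$. By Lemma 2.1, $E$ is 2-uniformly convex and 2-uniformly smooth. We may take $c=1/\kappa$, so that $\mu<\sqrt{c/\kappa}$.

Since each $W_j$ is finite-dimensional, $J$ maps a weakly convergent sequence to a bounded sequence that converges componentwise to the image of the limit. Thus $J$ is weakly sequentially continuous. The first property of $\mathcal W_\kappa$ shows that $E$ is isomorphic to $\ell_2$. This proves (i).

**The operators.** Let $Bx=(\Omega_jx^j)_j$, defined whenever this sequence lies in $E^*$. This operator is linear and monotone. By (2.4), $\|J^{\Omega_j}_\lambda x^j\|\le\|x^j\|$, so $Jy+\lambda By=Jx$ can be solved componentwise with $y\in E$. By Lemma 2.3, $B$ is maximal monotone.

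Put $L_0=R/(2c_0\lambda_1)$ and

$$g_j=2Jf_j-Jq_{j+1}\in E^*,\qquad Ax=L_0\sum_{j=1}^\infty\max\{\langle x,g_j\rangle,0\}\,g_j.$$

The linear map $T:E\to\ell_2$, $Tx=(\langle x,g_j\rangle)_j$, has norm at most 3, and $Ax=L_0T^*(Tx)_+$. So $A$ is monotone and $9L_0$-Lipschitz continuous, and (ii) holds.

**The iterates.** Let $r_1=R/c_0$ and $x_1=r_1q_1$. We prove by induction that there are numbers $r_{l+1}\ge Rr_l$ such that $x=x_{m_j}$ satisfies

$$\phi(-2r_{l+1}f_l,x^l)\le\kappa r_l^2\quad(l<j),\qquad x^j=r_jq_j,\qquad x^l=0\quad(l>j).\tag{3.21}$$

This is true for $j=1$. Assume it for $j$, and let $x$ be obtained from $x_{m_j}$ by applying the resolvents of $B$ with the first $k$ parameters in (3.20), where $0\le k\le N_j$. Then $x^j=r_jp_{j,k}$ and $x^l=0$ for $l>j$. Since $\Omega_lf_l=0$, relations (2.4) and (3.9) give

$$\|x^l+2r_{l+1}f_l\|\le\kappa r_l\quad(l<j).$$

As $\langle f_l,Jq_l\rangle=0$ and $\|p_{j,k}\|\le1$, it follows that $|\langle x^l,Jq_l\rangle|\le\kappa r_l$ for all $l\le j$. Hence

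$$\langle x,g_l\rangle\le-4r_{l+1}+2\kappa r_l+\kappa r_{l+1}\le0\quad(l<j).$$

Also $\langle x,g_l\rangle=0$ for $l>j$, and $\langle x,g_j\rangle=2r_j\langle p_{j,k},Jf_j\rangle$. Thus $Ax=0$ for $k<N_j$, while $Ax$ is a positive multiple of $g_j$ for $k=N_j$.

Consequently Algorithm 1 uses the step sizes (3.20) throughout cycle $j$, and $x_{n+1}=y_n=J^B_{\lambda_n}x_n$ for $m_j\le n<n_j$. At the last index of the cycle,

$$Jx_{m_{j+1}}=Jy_{n_j}-r_{j+1}g_j,\qquad r_{j+1}:=2\lambda_{n_j}L_0r_j\langle p_{j,N_j},Jf_j\rangle\ge Rr_j.$$

This correction changes only components $j$ and $j+1$. Component $j+1$ becomes $r_{j+1}q_{j+1}$. For component $j$, (3.9) in $W_j^*$ gives

$$\phi(-2r_{j+1}f_j,x^j_{m_{j+1}})=\phi_*\big(Jy^j_{n_j}-2r_{j+1}Jf_j,\,-2r_{j+1}Jf_j\big)\le\kappa\|y^j_{n_j}\|^2\le\kappa r_j^2.$$

This proves (3.21) for $j+1$.

Furthermore, $x_{n_j}-y_{n_j}$ lies in the first $j$ summands, and $\|Ax_{n_j}-Ay_{n_j}\|=\sqrt5\,r_{j+1}/\lambda_{n_j}$. So $\lambda_{m_{j+1}}$ does not depend on the later summands, as required.

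By (2.4), $\|p_{j,k}\|\ge\|p_{j,N_j}\|\ge c_0$. Therefore

$$\|x_n\|\ge c_0r_j\ge R^j,\qquad m_j\le n\le n_j,$$

which proves (iii). If $\{\theta_n\}$ is bounded, then $\Theta_n\le j(\lambda_1+2\sup_k\theta_k)$ for $n\le n_j$. The last assertion follows on choosing $\log R\ge K(\lambda_1+2\sup_k\theta_k)$. □

We can now state exact criteria. Fix $\mu\in(0,1)$, $\lambda_1$, $\bar\lambda$, $\{\theta_n\}$ and $\{\alpha_n\}$. By a *problem* we mean a triple $E,A,B$ satisfying Assumption 3.1 with $\mu<\sqrt{c/\kappa}$, together with points $u,x_1\in E$.

**Theorem 3.9.** (i) *Let $\{\theta_n\}$ be bounded. Algorithm 2 converges in $\alpha$-density to a solution for every problem if and only if $\Theta_n/S_n\to0$. If this condition fails, its iterates are unbounded for some problem.*

(ii) *Let $\{\theta_n\}$ be bounded, let $\bar\lambda<\infty$, and suppose that $\theta_n/\alpha_n$ has a limit in $[0,\infty]$. Algorithm 2 converges strongly to a solution for every problem if and only if this limit is $0$.*

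(iii) *Algorithm 1 converges weakly to a solution for every problem with weakly sequentially continuous $J$ if and only if $\sum\theta_n<\infty$.*

*Proof.* (i) Sufficiency is Theorem 3.4(ii). Conversely, suppose that $\Theta_n\ge\varepsilon S_n$ for some $\varepsilon>0$ and infinitely many $n$. Then $\sum\theta_n=\infty$. Take the example of Theorem 3.8 with $K=5/\varepsilon$, and let $u=0$.

The maps $A$, $J$ and $J^B_\lambda$ are positively homogeneous, so (3.1) is unchanged when $x_n$ is multiplied by a positive number. By induction, Algorithm 2 has the same step sizes as Algorithm 1, and its $k$-th iterate is that of Algorithm 1 multiplied by $\prod_{l<k}(1-\alpha_l)$. Since $\alpha_l\to0$, there is $b>0$ such that its iterates satisfy

$$\|x_k\|\ge b\,e^{K\Theta_k-2S_k},\quad\forall k\ge1.$$

Let $\Theta_n\ge\varepsilon S_n$, and let $n'$ be the least index with $S_{n'}\ge2S_n$. Then $S_{n'}\le2S_n+1$, and so $\|x_k\|\ge b\,e^{S_n-2}$ for $n<k\le n'$. These indices carry at least half of the weight $S_{n'}$. As $n$ can be arbitrarily large, $\{x_k\}$ is unbounded and has no limit in $\alpha$-density.

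(ii) If the limit is $0$, apply Theorem 3.4(i) and Remark 3.5. Otherwise $\Theta_n/S_n$ has the same positive limit by the Stolz–Cesàro theorem, and (i) provides an unbounded run.

(iii) Necessity is Theorem 3.8. Sufficiency is [22, Theorem 3.4]; when $\bar\lambda<\infty$, apply that theorem with the summable increments $\min\{\theta_n,\bar\lambda-\lambda_n\}$. □

## 4. Theoretical applications

In this section, (A1) holds, the parameters are as in Algorithm 2, $\bar\lambda<\infty$, and (3.8) is satisfied.

### 4.1. The case of variational inequality problem

Let $C\subset E$ be nonempty, closed and convex. Let $VI(C,A)$ be the set of $x\in C$ such that $\langle y-x,Ax\rangle\ge0$ for all $y\in C$. The normal cone operator $N_C$ is maximal monotone, its resolvent is $\Pi_C$, and $(A+N_C)^{-1}0=VI(C,A)$ [1, 15]. Taking $B=N_C$ in Theorem 3.4(i), we obtain the following.

**Theorem 4.1.** *Let $A:E\to E^*$ be monotone and Lipschitz continuous with $VI(C,A)\neq\emptyset$. Under the hypotheses of this section, Algorithm 2 with $y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ converges strongly to $\Pi_{VI(C,A)}u$.*

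### 4.2. The case of convex minimization problem

Let $f:E\to\mathbb R$ be convex with Lipschitz continuous gradient, and let $g:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Then $\partial g$ is maximal monotone [14], and the zeros of $\nabla f+\partial g$ are the minimizers of $f+g$. Theorem 3.4(i) applies again.

**Theorem 4.2.** *Suppose that $f+g$ has a minimizer. Under the hypotheses of this section, Algorithm 2 with $A=\nabla f$ and $B=\partial g$ converges strongly to the generalized projection of $u$ onto the set of minimizers.*

## 5. Examples

The following parameter choices include non-summable increments. In each of them $\bar\lambda<\infty$.

**Example 5.1.** Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $\theta_n=\theta n^{-b}$ with $\theta>0$ and $b\ge0$. By Theorem 3.9(ii), Algorithm 2 converges strongly for every problem exactly when $b>a$.

**Example 5.2.** Let $\{\theta_n\}\subset[0,1)$ tend to zero, however slowly. With $\alpha_n=\max\{\sqrt{\theta_n},1/(n+1)\}$ we have $\theta_n=o(\alpha_n)$, so Algorithm 2 converges strongly.

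**Example 5.3.** The increments need not tend to zero. Let $\alpha_n=(n+1)^{-1/3}$, and let $\theta_n=\bar\lambda$ if $n$ is a perfect square and $\theta_n=0$ otherwise. At each square, the entry $\lambda_n+\theta_n$ in (3.1) is inactive, so the step size is reset from the current local estimate. The sum of the $\alpha_n$ between consecutive squares tends to infinity. Hence, for each $\varepsilon>0$, all but finitely many of these gaps have weight at least $\bar\lambda/\varepsilon$. This gives (3.8), and Algorithm 2 converges strongly.

## 6. Conclusions

For bounded step sizes, the summability hypothesis in the strong convergence theorem of [22] can be replaced by (3.8). With non-summable increments, the step size then recovers to the level allowed by the ceiling and by the local Lipschitz constant at the solution. Over the class of 2-uniformly convex and uniformly smooth spaces, the order $\theta_n=o(\alpha_n)$ cannot be improved, and the weak convergence theorem of [22] admits no non-summable increments.

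We have not determined whether (3.8) is necessary when $\theta_n/\alpha_n$ has no limit. Nor have we determined whether it gives convergence of the whole sequence when the step sizes are unbounded; in that case we have proved convergence in $\alpha$-density only.
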